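\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\tO}{\widetilde O}

\title{How Much Recurrent Memory Does a State-Space Model\\
Need for a Typical Automaton?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zubi\'c, Li, Wang and Scaramuzza showed that a layered selective-affine
state-space model (SSM) of any depth needs total dimension $B-1$ to
realize the hardest $B$-state binary automaton. Their bound concerns the
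worst case and assumes one hidden vector per automaton state. We
determine how far it extends by studying a uniformly random automaton,
for which the following hold with high probability. First, with one
hidden vector per state, dimension $B^{1-o(1)}$ is necessary, over every
field and at every depth. Second, if a readout may decode several hidden
vectors to the same state, two layers with $B^{1/2+o(1)}$ binary
coordinates track the automaton exactly on all inputs. Third, no depth
improves the exponent $1/2$, provided that finitely many hidden vectors
are reachable and their coordinates are rational or come from a fixed
finite set of reals. With rational coordinates, the worst-case dimension
stays at $B-o(B)$ even with a readout. Thus a nearly linear lower bound
survives each relaxation separately and drops to a square root when they
are combined. As in the original model, coefficient functions and
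readouts are arbitrary and are not charged to recurrent memory.
\end{abstract}

\noindent\textbf{Keywords:} state-space models; finite precision;
recurrent memory; random automata; lower bounds

\section{Introduction}\label{sec:intro}

A sequence model that absorbs a finite-state tool has to keep track of
the tool's memory. For an unrestricted finite controller, a memory with
$B$ values costs about $\log_2B$ bits. An SSM is more constrained,
because each layer must update its own state affinely.
\citet{zubic2026tools} proved that directly realizing a transition map
$f:[B]\times\bits\to[B]$ in such a model takes dimension exactly $B-1$
in the worst case, however many layers are available. In that sense the
one-hot construction is essentially optimal.

Their hard instance is a particular pair of maps, a cycle and a chain,
and their proof requires each state to have a single hidden vector. A
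model that only has to report the current state is free to use many.
This leads to the question:
\begin{center}
\emph{Does a typical automaton need linear recurrent memory, and does
the answer change when the state is recovered by a readout?}
\end{center}

\paragraph{Our model.}
We use the layered triangular selective-affine systems of
\citet{zubic2026tools}, with one exact update per input symbol and no
tool calls. We compare \emph{direct realization}, which is their notion,
with \emph{tracking}, in which a readout recovers the state from one of
finitely many hidden vectors. A typical automaton is a uniformly random
one of the $B^{2B}$ transition maps.

\paragraph{Contributions.}
We determine the exponents in the three remaining cells of
Table~\ref{tab:summary}.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Direct realization is almost never cheap.}
For almost every $f$, every direct realization, over any field and of
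any depth, has a layer of dimension $B^{1-o(1)}$
(Theorem~\ref{thm:direct}).
\item \textbf{Two layers and a readout give a square root.}
Almost every $f$ is tracked by a two-layer system with $B^{1/2+o(1)}$
binary coordinates (Theorem~\ref{thm:upper}). Only the automaton is
random. The system is correct on every input of every length.
\item \textbf{Further layers do not improve the exponent.}
For real systems whose hidden coordinates are rational or lie in a fixed
finite set, tracking almost every $f$ requires a layer of dimension
$\Omega(\sqrt B/\log^3B)$. With rational coordinates, some $f$ requires
dimension $B-o(B)$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:direct},
\ref{sec:upper} and~\ref{sec:lower} prove the three results in order.
The second rests on a contraction estimate that holds for all words at
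once (Theorem~\ref{thm:rank}). Its proof occupies the appendices.

\begin{table}[htbp]
\centering
\caption{Least total dimension for $B$-state binary automata, with
rational hidden coordinates and any number $L\geq2$ of layers.
Coefficient functions and readouts are not charged.}\label{tab:summary}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & Direct realization & Tracking with a readout\\
\midrule
Worst case & $B-1$ \citep{zubic2026tools}
 & $B-o(B)$ (Sec.~\ref{sec:lower})\\
Almost every $f$ & $B^{1-o(1)}$ (Sec.~\ref{sec:direct})
 & $B^{1/2+o(1)}$ (Secs.~\ref{sec:upper}, \ref{sec:lower})\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Automata in SSMs and recurrent networks.}
\citet{merrill2024} and \citet{sarrof2024} study which automata
particular SSM architectures can track. \citet{zubic2026ssm} obtain a
depth hierarchy for function composition. The closest result to ours is
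the worst-case bound of \citet{zubic2026tools}, and we use their
observation that agreement on the first $\ell$ layers is preserved by
transitions. Threshold networks simulate every binary automaton with
$O(\sqrt B)$ neurons \citep{indyk1995}. That saving comes from a
nonlinear recurrence, and Table~\ref{tab:summary} shows that affine
layers cannot match it in the worst case.

\paragraph{Random automata.}
A random automaton has a synchronizing word of length $B^{1/2+o(1)}$
\citep{chapuy2023,martinsson2023}. These works construct special words
with small images. An SSM does not choose its input, so we need a bound
for all words. We use one result from this literature, due to
\citet{martinsson2023} and stated in Section~\ref{sec:direct}. Long
cycles in random automata were used for a different lower bound by
\citet{defelice2013}.

\paragraph{Borrowed techniques.}
Describing a state by its position in an image set is the idea behind
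the cascade decomposition of \citet{zeiger1967}. Estimating moments by
running several walks while revealing the graph is the annealing method
of \citet{bordenave2018}; see also \citet{quattropani2022}.
Appendix~\ref{app:switch} uses the switching method
\citep[see][]{mckay1990}. We count words by their substring complexity,
following \citet{raskhodnikova2013} and \citet{kociumaka2023}.

\section{A layered affine model with a readout}\label{sec:model}

\begin{definition}[Layered system; \citealp{zubic2026tools}]
An $L$-layer system over a field $\mathbb K$ has hidden vector
$h=(h_1,\dots,h_L)$ with $h_\ell\in\mathbb K^{d_\ell}$. On the letter
$a\in\bits$ it applies the map $\Phi_a$ given by
\[
 h_\ell^+=A_{\ell,a}(h_1,\dots,h_{\ell-1})\,h_\ell
          +b_{\ell,a}(h_1,\dots,h_{\ell-1}),
\]
where the matrix and the bias are arbitrary functions of the lower
layers. Its total dimension is $\sum_\ell d_\ell$.
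\end{definition}

Write $qw$ for the state that $f$ reaches from $q$ on the word $w$.

\begin{definition}[Direct realization and tracking]
A system \emph{directly realizes} $f$ if there is an injective encoding
$\iota=(\iota_1,\dots,\iota_L)$ of $[B]$ with
$\Phi_a(\iota(q))=\iota(qa)$ for all $q,a$. It \emph{tracks $f$ from
$q_0$} if there are an initial hidden vector, from which only finitely
many hidden vectors are reachable, and a readout that sends the hidden
vector reached on each input $w$ to $q_0w$. It \emph{tracks $f$} if it
does so from every $q_0$.
\end{definition}

Every direct realization tracks $f$. The finiteness condition holds at
any finite precision. The \emph{rank} of a word is
$\rk(w)=|\{qw:q\in[B]\}|$. It is at most the rank of any factor
(contiguous subword) of $w$.

\paragraph{Example (forgetting the past).}
If all words of length $m$ have rank one, then $f$ is tracked by storing
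$q_0$ and the last $m$ letters. Many different windows may then represent
the same state.

\paragraph{Resource accounting.}
We charge only the total dimension. At fixed precision it is
proportional to the number of recurrent bits. Coefficient functions and
readouts belong to the fixed description.

\paragraph{Random transition maps.}
Unless stated otherwise, $f$ is uniformly random. \emph{With high
probability} (whp) means with probability tending to one as
$B\to\infty$, and $B$ is always assumed large. Logarithms are binary, and
$\tO$ hides powers of $\log B$. Implicit constants may depend on
parameters declared fixed.

An \emph{edge} is a pair $(q,a)$, and its \emph{head} is $qa$. A
\emph{$v$-walk} is the sequence of edges followed from some state while
reading $v$; its step $t$ reads the $t$-th letter. Walks with the same
label are \emph{parallel} if they end in distinct states. They then
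occupy distinct states at all times.

We often reveal the independent uniform heads one at a time. Suppose
there are at most $\beta$ reveals, each of which is a ``hit'' with
conditional probability at most $p$. Then
\begin{equation}\label{eq:hits}
 \Pr[\text{at least $t$ hits}]\leq\binom{\beta}{t}p^t
 \leq(3\beta p/t)^t .
\end{equation}

\begin{lemma}\label{lem:closed}
Whp, every nonempty set of states closed under both letters has more
than $B/4$ elements.
\end{lemma}

\begin{proof}
The expected number of exceptions is at most
$\sum_{1\leq m\leq B/4}\binom Bm(m/B)^{2m}
\leq\sum_{1\leq m\leq B/4}(3m/B)^m=o(1)$.
\end{proof}

\section{Direct realization is almost never cheap}\label{sec:direct}

\begin{theorem}[Typical direct realization]\label{thm:direct}
Fix $0<\varepsilon<1$. Whp, every direct realization of $f$, over any
field and with any number of layers, has a layer of dimension greater
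than $B^{1-\varepsilon}-2$.
\end{theorem}

\paragraph{Intuition for the lower bound.}
A narrow layer has an affine dependency among its code vectors. As a
random word is read, the states in the dependency merge gradually, until
only boundedly many remain. These move almost independently. Two copies
of the dependency can therefore be found that differ in just one state,
and the layer cannot tell the two differing states apart.

\medskip
We use \citet[Theorem~1.3]{martinsson2023}: \emph{whp, for every two
states $q,q'$ there is a word $w$ of length at most $3\log B$ with
$qw=q'w$.} We also need two facts about words of length
$\tau=\lceil\log^2B\rceil$.

\begin{lemma}[Short words]\label{lem:short}
Fix $m\geq1$ and $\eta>0$. Whp:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item no word of length $\tau$ sends more than $\Delta=100\tau^3$ states
to the same state;
\item for all $x,y\in[B]^m$ such that $y$ has distinct entries, a uniform
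word $w$ of length $\tau$ satisfies $\Pr_w[xw=y]\leq B^{-m+\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proof of (i).}
Fix a word and $\tau$ distinct states, and reveal their walks. Call a
reveal a hit if its head is a starting state or an earlier head. If all
walks end together, their union is connected, which takes at least
$\tau-1$ hits. By \eqref{eq:hits}, the expected number of pairs (word,
merged $\tau$-set) is at most
\[
 2^\tau\binom B\tau\binom{\tau^2}{\tau-1}(2\tau^2/B)^{\tau-1}
 \leq B(36\tau^2)^\tau .
\]
A violation of (i) gives at least
$\binom\Delta\tau\geq(100\tau^2)^\tau$ such pairs. Apply Markov's
inequality.

\emph{Proof of (ii).}
Fix $x,y$ and a constant integer $M>2m/\eta$. Put $p=\Pr_w[xw=y]$, and
let $G$ be the event of Lemma~\ref{lem:closed}. It suffices to show
$\mathbb E[p^M1_G]=\tO(B^{-mM})$, since Markov's inequality and a union
bound over $x,y$ then finish the proof.

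This expectation is the probability that $G$ holds and that $M$
independent words all send $x$ to $y$. Run the words one after another.
For each word move $m$ particles together from $x$, drawing letters and
revealing heads when they are needed. A reveal is a hit if its head is
an entry of $x$ or $y$, or an earlier head. By \eqref{eq:hits}, at least
$mM$ hits occur with probability $\tO(B^{-mM})$.

Suppose that all words succeed with fewer than $mM$ hits. Particles of
the same word never meet, because $y$ has distinct entries. The last
reveal made by a particle is a hit: its head is either an entry of $y$
or a state from which an edge was already revealed. Hence some particle
reveals nothing. In the final revealed graph, the number of edges
exceeds the number of states by less than $mM$, and only entries of $y$
can have out-degree zero. So at most $b=2mM$ states have both edges
revealed.

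Call a step of a particle \emph{open} if its current state has an
unrevealed edge. The next letter selects such an edge with probability
at least $1/2$. The probability of making $t$ open steps without
selecting one is therefore at most $2^{-t}$.

Given any $f\in G$ and any state, some word of length $(b+1)^2$ takes
steps from $b+1$ distinct states. Indeed, a set of at most $b$ states can
always be left within $b$ steps. Split the particle's word into blocks
of this length. By a Chernoff bound, except with probability
$2^{-\Omega(\tau)}$, there are $\Omega(\tau)$ blocks that take steps from
$b+1$ distinct states. In the present case each such block contains an
open step. So this case has probability $2^{-\Omega(\tau)}$ on $G$,
which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Put $k=\lceil30/\varepsilon\rceil$ and
$N=\lceil2/\varepsilon\rceil+2$. Fix $f$ satisfying Martinsson's theorem
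and Lemma~\ref{lem:short} for $\eta=\varepsilon/4$ and all $m\leq12k$.
Suppose a direct realization has $d_\ell\leq B^{1-\varepsilon}-2$ for all
$\ell$. Write $q\equiv_\ell q'$ if their codes agree on the first $\ell$
layers. We show by induction that every $\equiv_\ell$ has a class of
size at least $B^{1-\varepsilon/2}$. This is clear for $\ell=0$, and for
$\ell=L$ it contradicts injectivity.

Let $C$ be such a class of $\equiv_{\ell-1}$. A \emph{relation} is a
formal sum $c=\sum_qc_q[q]$, supported in one class of
$\equiv_{\ell-1}$, with
\[
 \sum_qc_q=0,\qquad \sum_qc_q\,\iota_\ell(q)=0 .
\]
On such a class, a letter updates layer $\ell$ by a single affine map,
and it sends the class into one class. Hence $cw=\sum_qc_q[qw]$ is a
relation for every word $w$.

\emph{A relation that survives initially.}
Choose $S\subseteq C$ with $|S|\leq d_\ell+1$ such that $\iota_\ell(S)$
affinely spans $\iota_\ell(C)$. Each $q\in C\setminus S$ has coefficient
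one in a relation supported in $S\cup\{q\}$. A word of length $N\tau$
merges at most $|S|\Delta^N=o(|C|)$ states with a member of $S$. By
averaging, one of these relations, $c$, stays nonzero under a random
word of length $N\tau$ with probability at least $1/2$.

Apply independent uniform blocks of $\tau$ letters to $c$. Let $c^{(j)}$
be the relation after $j$ blocks, and let $\sigma_j$ be the size of its
support. The $\sigma_j$ are nonincreasing and at most
$B^{1-\varepsilon}$. Each block merges any given pair with probability
at least $B^{-3}$. So with probability $1-o(1)$ all states have merged
after $B^4$ blocks, and the relation is then zero.

\emph{The support shrinks gradually.}
Put $\gamma=3B^{-\varepsilon/2}$. We claim that for each $j\geq1$, with
probability at least $1-B^{-10}$,
\begin{equation}\label{eq:gradual}
 \sigma_j-\sigma_{j+1}\leq6k+\gamma\sigma_{j-1}.
\end{equation}
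Condition on all blocks except block $j$, and assume
$\sigma=\sigma_{j-1}>0$. Let $Y$ be the largest number of disjoint pairs
in the support of $c^{(j)}$ that block $j+1$ merges. At most $3Y$
support states merge with another one, so
$\sigma_j-\sigma_{j+1}\leq3Y$.

Count the $2k$-tuples in the support of $c^{(j-1)}$ that block $j$ sends
to $2k$ distinct states forming $k$ consecutive pairs merged by block
$j+1$. By Lemma~\ref{lem:short}, the expected count is at most
$\sigma^{2k}(B\Delta)^kB^{-2k+1}$. If \eqref{eq:gradual} fails, then
$Y>2k+\sigma B^{-\varepsilon/2}$, and the count is at least $(Y/2)^k$.
By Markov's inequality this has probability at most
$B(2\Delta B^{-\varepsilon/2})^k\leq B^{-10}$.

Let $J$ be the last index with $\sigma_J>0$. With probability at least
$1/3$, we have $N\leq J<B^4$ and \eqref{eq:gradual} holds for all
$j\leq J$. Summing it gives
\[
 \sigma_{J-i}\leq(i+1)(6k+\gamma\sigma_{J-i-1})
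 \qquad(1\leq i\leq N-1).
\]
Substituting these inequalities into one another yields
$\sigma_{J-1}\leq12k+O(\gamma+\gamma^{N-1}B)<12k+1$. Thus, with
probability at least $1/3$, the first $c^{(j)}$ with support size at
most $12k$ survives one more block. That block is independent of the
past. Hence some relation $c'$ with support size at most $12k$ satisfies
$\Pr_w[c'w\neq0]\geq1/3$ for uniform $w$ of length $\tau$.

\emph{A short relation forces a large class.}
The support of $c'$ has boundedly many partitions. So one partition is
induced by $w$, with $c'w\neq0$, with probability $\Omega(1)$. Let
$\xi_1,\dots,\xi_m$ be the nonzero coefficient sums of its parts, and
choose representatives $x_1,\dots,x_m$ of those parts. Since
$\sum_i\xi_i=0$, we have $m\geq2$. By Lemma~\ref{lem:short}(ii), there
are $\Omega(B^{m-\eta})$ distinct tuples $y=xw$ for which
$\sum_i\xi_i[y_i]$ is a relation. Among them, $\Omega(B^{1-\eta})$ share
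the entries $y_2,\dots,y_m$. Their first entries all satisfy
$y_1\equiv_{\ell-1}y_2$ and have the same value of $\iota_\ell$. This
gives a class of $\equiv_\ell$ of size at least $B^{1-\varepsilon/2}$.
All constants depend only on $\varepsilon$, so the induction applies to
any number of layers.
\end{proof}

\section{Two layers and a readout yield square-root memory}
\label{sec:upper}

The construction uses the recent input to narrow down the current state.
The next theorem, proved in Appendices~\ref{app:light}
and~\ref{app:switch}, says that no input can prevent this.

\begin{theorem}[Uniform contraction]\label{thm:rank}
For every fixed $0<\varepsilon<1/2$ there is a constant $C_\varepsilon$
such that, whp, all words $w$ with $1\leq|w|\leq B^{1/2-\varepsilon}$
satisfy $\rk(w)\leq C_\varepsilon B/|w|$.
\end{theorem}

\begin{theorem}[Two-layer tracking]\label{thm:upper}
Fix $0<\varepsilon<1/2$. Whp, $f$ is tracked by a two-layer system of
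total dimension $O(B^{1/2+\varepsilon})$. Its reachable hidden vectors,
matrices and biases have entries in $\bits$, and it works over every
field.
\end{theorem}

\begin{proof}
Put $m=\lfloor B^{1/2-\varepsilon}\rfloor$, and let $R$ be the largest
rank of a word of length $m$. By Theorem~\ref{thm:rank}, whp
$R=O(B^{1/2+\varepsilon})$.

The first layer keeps $q_0$ in $\lceil\log B\rceil$ constant
coordinates. It also keeps the window $x$ of the last $m$ letters, or the
whole input if that is shorter. Each slot has two coordinates, with
$00$, $10$ and $01$ standing for an empty slot, $0$ and $1$. The update
is a shift followed by a bias that inserts the new letter.

The first layer determines the sorted list
\[
 S(q_0,x)=
 \begin{cases}
  \{q_0x\},&|x|<m,\\
  \{qx:q\in[B]\},&|x|=m.
 \end{cases}
\]
This list contains the current state and has at most $R$ entries. If the
letter $a$ changes the window from $x$ to $x^+$, then $a$ maps
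$S(q_0,x)$ into $S(q_0,x^+)$.

The second layer has dimension $R$. It holds the $i$-th standard basis
vector when the current state is the $i$-th entry of the list. Its
matrix has a one in position $(j,i)$ exactly when $a$ sends entry $i$ of
$S(q_0,x)$ to entry $j$ of $S(q_0,x^+)$. All other matrix entries and the
bias are zero. This matrix depends only on $a$ and the first layer, and
it preserves the invariant. The readout returns the indicated entry. The
total dimension is $\lceil\log B\rceil+2m+R$.
\end{proof}

\begin{remark}
The matrices and the readout can be evaluated in time polynomial in $B$
from the table of $f$. They need no table indexed by all windows.
\end{remark}

\section{A matching exponent at every depth}\label{sec:lower}

Fix a finitely generated subfield $K$ of $\mathbb R$. A
\emph{$K$-valued} system is a real system whose reachable hidden vectors
have coordinates in $K$. The choice $K=\mathbb Q$ covers exact updates
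in fixed-point and floating-point formats of every precision. Any fixed
finite set of reals also lies in such a field. The algebraic numbers in
$K$ form a finite extension of $\mathbb Q$, whose degree we denote by
$c_K$.

\begin{theorem}[Lower bounds with a readout]\label{thm:lower}
For $K$-valued systems with any number of layers:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item whp, every system that tracks $f$ from even one state has a layer
of dimension $\Omega(\sqrt B/\log^3B)$;
\item if $K=\mathbb Q$, there is a $B$-state map that cannot be tracked
without a layer of dimension $B-o(B)$.
\end{enumerate}
\end{theorem}

\begin{lemma}[A prime cycle occupies one layer]\label{lem:prime}
Suppose the map $q\mapsto qu$ of some word $u$ has a cycle of prime
length $p$ that is reachable from $q_0$. Then every $K$-valued system
that tracks $f$ from $q_0$ has a layer of dimension at least
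$(p-1)/c_K$.
\end{lemma}

\begin{proof}
Read a word leading to the cycle, and then repeat $u$. By finiteness we
reach a periodic hidden vector $z$. Its readout has period $p$, so its
own period is a multiple of $p$. Let $P_\ell$ be the period of
$(z_1,\dots,z_\ell)$, with $P_0=1$. Then $P_{\ell-1}$ divides $P_\ell$.

Take the first $\ell$ for which $p$ divides $P_\ell$. The word
$u^{P_\ell/p}$ fixes $(z_1,\dots,z_{\ell-1})$. With these starting values
in the lower layers, it acts on layer $\ell$ by one affine map, under
which $z_\ell$ has period exactly $p$. Subtract the mean of this orbit
from its points. We obtain nonzero vectors in $K^{d_\ell}$ with sum zero,
which the linear part $A$ permutes cyclically. On their $K$-span,
$I+A+\dots+A^{p-1}=0$.

The minimal polynomial of $A$ on this span is thus a nonconstant factor
of the $p$-th cyclotomic polynomial. Its coefficients are algebraic and
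lie in $K$. The cyclotomic polynomial is irreducible over $\mathbb Q$, so
the factor has degree at least $(p-1)/c_K$. This degree is at most
$d_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Proof of (i).}
Put $y=\sqrt B/\log^3B$ and $J=\lceil\log^2B\rceil$. Let $X$ count the
cycles through distinct states whose label is $(0^j1)^p$, where
$1\leq j\leq J$ and $p\in[y,2y]$ is prime. Their lengths $m=p(j+1)$ are
at most $m_0=O(\sqrt B/\log B)$. For given $j,p$ there are
$B(B-1)\cdots(B-m+1)/p$ possible cycles, each present with probability
$B^{-m}$. By the prime number theorem,
\[
 \mathbb EX=(1+o(1))\Lambda,\qquad
 \Lambda=J\sum_{p\in[y,2y]}\frac1p=\Omega(\log B).
\]

Pairs of cycles with no common state contribute at most $\Lambda^2$ to
$\mathbb EX^2$. Two distinct cycles that meet intersect in $b\geq1$
disjoint paths, possibly single states, and their union has $b$ more
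edges than states. Root each cycle at the start of one copy of its
repeated word. A common path is determined by the positions of its first
state in the two cycles, because it continues exactly as long as the
labels agree. There are thus at most $m_0^{2b}$ intersection patterns,
each with expected count at most $B^{-b}$. After division by the $pp'$
choices of roots, these pairs contribute at most
$\Lambda^2\sum_{b\geq1}(m_0^2/B)^b=o(\Lambda^2)$. Hence
$\operatorname{Var}X=o(\Lambda^2)$, and whp $X>0$.

Fix $q_0$ and reveal the set of states reachable from it. Edges leaving
other states remain independent and uniform. If the set has more than
$B/4$ elements, the expected number of our cycles avoiding it is at most
$2yJ(3/4)^y=o(1/B)$. By Lemma~\ref{lem:closed} and a union bound, whp
every such cycle is reachable from every state. Apply
Lemma~\ref{lem:prime} with $u=0^j1$.

\emph{Proof of (ii).}
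Let the letter $0$ have a cycle whose length is the largest prime
$p\leq B$. Then $p=B-o(B)$, and Lemma~\ref{lem:prime} applies with
$c_K=1$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{corollary}[Typical recurrent memory]\label{cor:main}
Fix a finite set of reals containing $0$ and $1$, and let
$L=L(B)\geq2$. Consider real systems with at most $L$ layers whose
reachable hidden coordinates lie in this set. Whp, the least total
dimension of such a system that tracks $f$ is $B^{1/2+o(1)}$.
\end{corollary}

\section{Discussion and Conclusion}\label{sec:conclusion}

The exponent in the bound $B-1$ is unchanged by passing to typical
automata. With rational coordinates, it is also unchanged by adding a
readout. Doing both halves it. The saving comes from storing recent
input that the automaton's state does not determine, which a direct
realization cannot do.

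For tool internalization, consider a tool with memory set $M$ that is
updated by the binary input. An unrestricted controller follows this
memory with $\lceil\log|M|\rceil$ bits. By Corollary~\ref{cor:main}, a
fixed-precision real SSM with at least two layers needs $|M|^{1/2+o(1)}$
bits to do so, for almost every update rule.

We have not determined the typical cost of tracking with a single layer,
or the subpolynomial factors. Theorem~\ref{thm:lower} does not cover
finite fields. All results assume exact updates and say nothing about
rounding, learning, or restricted matrices such as diagonal ones.

\begin{thebibliography}{99}\small

\bibitem[Bordenave et~al.(2018)]{bordenave2018}
C.~Bordenave, P.~Caputo, and J.~Salez.
Random walk on sparse random digraphs.
\emph{Probability Theory and Related Fields}, 170, 2018.

\bibitem[Chapuy and Perarnau(2023)]{chapuy2023}
G.~Chapuy and G.~Perarnau.
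Short synchronizing words for random automata. In \emph{SODA}, 2023.

\bibitem[De~Felice and Nicaud(2013)]{defelice2013}
S.~De~Felice and C.~Nicaud.
Brzozowski algorithm is generically super-polynomial for deterministic
automata. In \emph{Developments in Language Theory}, 2013.

\bibitem[Indyk(1995)]{indyk1995}
P.~Indyk.
Optimal simulation of automata by neural nets. In \emph{STACS}, 1995.

\bibitem[Kociumaka et~al.(2023)]{kociumaka2023}
T.~Kociumaka, G.~Navarro, and N.~Prezza.
Toward a definitive compressibility measure for repetitive sequences.
\emph{IEEE Transactions on Information Theory}, 69, 2023.

\bibitem[Martinsson(2023)]{martinsson2023}
A.~Martinsson.
Synchronizing random automata through repeated `a' inputs.
arXiv:2306.09040, 2023.

\bibitem[McKay and Wormald(1990)]{mckay1990}
B.~D. McKay and N.~C. Wormald.
Uniform generation of random regular graphs of moderate degree.
\emph{Journal of Algorithms}, 11, 1990.

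\bibitem[Merrill et~al.(2024)]{merrill2024}
W.~Merrill, J.~Petty, and A.~Sabharwal.
The illusion of state in state-space models. In \emph{ICML}, 2024.

\bibitem[Quattropani and Sau(2022)]{quattropani2022}
M.~Quattropani and F.~Sau.
On the meeting of random walks on random DFA. arXiv:2204.02827, 2022.

\bibitem[Raskhodnikova et~al.(2013)]{raskhodnikova2013}
S.~Raskhodnikova, D.~Ron, R.~Rubinfeld, and A.~Smith.
Sublinear algorithms for approximating string compressibility.
\emph{Algorithmica}, 65, 2013.

\bibitem[Sarrof et~al.(2024)]{sarrof2024}
Y.~Sarrof, Y.~Veitsman, and M.~Hahn.
The expressive capacity of state space models: A formal language
perspective. In \emph{NeurIPS}, 2024.

\bibitem[Zeiger(1967)]{zeiger1967}
H.~P. Zeiger.
Cascade synthesis of finite-state machines.
\emph{Information and Control}, 10, 1967.

\bibitem[Zubi\'c et~al.(2026a)]{zubic2026ssm}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza.
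On the expressive power and limitations of multi-layer SSMs.
\emph{TMLR}, 2026. arXiv:2604.14501.

\bibitem[Zubi\'c et~al.(2026b)]{zubic2026tools}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza.
When does tool use increase the expressive power of finite-precision
recurrent models? arXiv:2607.06155, 2026.

\end{thebibliography}

\appendix

\section{Parallel walks use light edges}\label{app:light}

\paragraph{Intuition for Theorem~\ref{thm:rank}.}
If a word has too large a rank, there are many ways to redirect an edge
so that two surviving walks merge, and few ways to undo the change. Each
such change bounds the probability by a further constant factor. We can
make many changes if the redirected edges are rarely used. This appendix
finds edges that are used more rarely the more complex the word is.
Appendix~\ref{app:switch} then obtains enough changes to pay for a union
bound over all words of a given complexity.

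\subsection{Counting words and collisions}

For a nonempty word $w$, let $n_\ell(w)$ be its number of distinct
factors of length $\ell$, and put
\[
 \delta(w)=\Bigl\lceil\max_{\ell\geq1}n_\ell(w)/\ell\Bigr\rceil .
\]
We have $1\leq\delta(w)\leq|w|$. Passing to a factor does not increase
$\delta$, and appending a letter increases it by at most one. The
following count is known \citep{raskhodnikova2013,kociumaka2023}; we
include the short proof.

\begin{lemma}\label{lem:count}
There are $2^{O(k\log^2B)}$ words $w$ with $|w|\leq B$ and
$\delta(w)\leq k$.
\end{lemma}

\begin{proof}
Number positions from zero. Call a dyadic interval
$[i\ell,(i+1)\ell)$ \emph{new} if its content has no occurrence starting
earlier. If it is new, $i\geq1$ and $(i+2)\ell\leq|w|$, then the $\ell$
factors of length $2\ell$ starting in $((i-1)\ell,i\ell]$ are leftmost
occurrences. So at most $n_{2\ell}(w)/\ell+2\leq2k+2$ intervals of length
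$\ell$ are new. Split $[0,|w|)$ into $O(\log B)$ dyadic intervals, and
repeatedly halve new intervals of length greater than one. This gives
$O(k\log B)$ intervals. Each is a single letter or a copy of a factor
starting earlier, and so has an $O(\log B)$-bit description.
\end{proof}

\begin{lemma}[Few collisions]\label{lem:collisions}
Whp, the following holds for all words $w$ with $|w|\leq B$. Let
$\mathcal A\subseteq\mathcal B$ be finite families of walks labelled by
nonempty factors of $w$, of total lengths $\alpha$ and $\beta$. For each
state entered by $\mathcal A$, select one edge of $\mathcal A$ entering
it. Then the number of unselected edges of $\mathcal B$ whose head lies
on a walk of $\mathcal A$ is at most
\[
 12\alpha\beta/B+(|\mathcal B|+\delta(w))\log^3B .
\]
\end{lemma}

\begin{proof}
Fix $w$ and the starting states and labels of the walks. Reveal
$\mathcal A$ first and then the rest of $\mathcal B$. A reveal is a hit
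if its head is a starting state of $\mathcal A$ or the head of an earlier
edge of $\mathcal A$. This has probability at most $2\alpha/B$. The
edges with head on $\mathcal A$ that are not hits belong to $\mathcal A$
and have distinct heads. They are therefore no more numerous than the
selected edges, so the quantity in question is at most the number of
hits.

Put $m=|\mathcal B|$ and $k=\delta(w)$. By \eqref{eq:hits}, the bound
fails with probability at most $2^{-(m+k)\log^3B}$. There are at most
$2^{O(k\log^2B)}(2B^3)^m$ choices of the fixed data. Sum over
$m,k\geq1$.
\end{proof}

\subsection{Cutting walks into plain pieces}

A \emph{junction} of a walk is a state that it enters by two different
edges. A walk without junctions is \emph{plain}.

\begin{lemma}\label{lem:shape}
A plain walk has at most $2\ell$ distinct subwalks of length $\ell$
containing any given edge.
\end{lemma}

\begin{proof}
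Let its states be $x_0,x_1,\dots$. Each has at most one incoming edge in
the walk, so a repetition $x_i=x_j$ with $i<j$ traces back to
$x_0=x_{j-i}$. The walk therefore goes around one cycle zero or more
times and then follows a simple path. Its graph is a path, or a cycle
with at most one outgoing path. A subwalk of length $\ell$ is determined
by its last state, and at most $2\ell$ states lie within $\ell-1$ steps
after the head of the given edge.
\end{proof}

\begin{lemma}[Few pieces]\label{lem:pieces}
Whp, for every word $v$ with $\delta(v)|v|^2\leq B/\log^4B$ and every
family of parallel $v$-walks, all but $\tO(\delta(v)|v|)$ of the walks
can each be cut into $\tO(1)$ plain walks.
\end{lemma}

\begin{proof}
Put $k=\delta(v)$ and $g=\lceil3\log^3B\rceil$. Each state lies on at
most $2|v|$ of the walks. Suppose more than $2kg|v|$ walks have at least
$g$ junctions. Greedily choose $k$ of them and $g$ junctions on each, with
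all these junctions distinct. Lemma~\ref{lem:collisions} gives
$kg\leq12k^2|v|^2/B+2k\log^3B$, a contradiction. We may thus discard all
walks with at least $g$ junctions.

For a word $u$ satisfying the same hypothesis as $v$, let $Q(u)$ be the
set of states $q$ that are junctions of the $u$-walk starting at $q$. We
claim that whp $|Q(u)|=\tO(\delta(u))$ for all such $u$. Put
$m=\lceil\delta(u)\log^3B\rceil$. Call a sequence $q_1,q_2,\dots$ in
$Q(u)$ \emph{admissible} if each $q_i$ has in-degree at most one in the
union of the $u$-walks from $q_1,\dots,q_{i-1}$.

Reveal these earlier walks, where $i\leq m$. A state of in-degree zero
can belong to $Q(u)$ only if two new reveals on its walk return to it.
This has probability at most $|u|^2/B^2$. There are at most $m|u|$ states
of in-degree one, and each needs one such reveal. The expected number of
choices for $q_i$ is thus at most
\[
 |u|^2/B+m|u|^2/B\leq1/2 .
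\]
An admissible sequence of length $m$ therefore exists with probability
at most $2^{-m}$. By Lemma~\ref{lem:count}, whp there is none for any
$u$. Take a maximal admissible sequence. Every state of $Q(u)$ has
in-degree at least two in the union of its fewer than $m$ walks, so
Lemma~\ref{lem:collisions} proves the claim.

Now discard each walk that at some time occupies a state of $Q(u)$,
where $u$ is the nonempty suffix of $v$ still to be read. As the walks
are parallel, this removes $\tO(k|v|)$ of them. In a remaining walk, all
entries into a state after its first visit use the same edge. Cutting at
the first visit to each junction gives at most $g$ plain walks.
\end{proof}

\subsection{Finding a light step}

Let $\load_v(e)$ be the number of steps $t$ such that some $v$-walk uses
the edge $e$ for the first time at step $t$. Given a set $\mathcal V$ of
words and an integer $\mu$, call $e$ \emph{light} if
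$\load_v(e)\leq2\mu$ for all $v\in\mathcal V$, and \emph{heavy}
otherwise.

Fix $0<\varepsilon<1/2$ and a constant $\lambda\geq1$, and put
$s=B^{\varepsilon/3}$. For a word $w$ of length
$1\leq T\leq B^{1/2-\varepsilon}$, set
\begin{equation}\label{eq:params}
 k=\delta(w),\qquad \mu=\lceil s^4T/k\rceil,\qquad
 r=\lceil\lambda B/T\rceil .
\end{equation}
Since $k\leq T$ and $B\geq s^6T^2$,
\begin{equation}\label{eq:sizes}
 r\geq s^6T,\qquad k\mu\leq2s^4T,\qquad B/\mu\leq rk/s^4 .
\end{equation}

\begin{lemma}[Light steps]\label{lem:light}
Let $f$ satisfy Lemmas~\ref{lem:collisions} and~\ref{lem:pieces}.
Suppose $\rk(v)\leq\lambda B/|v|$ for every nonempty proper factor $v$ of
$w$. Let $\mathcal V$ consist of at most $s+1$ factors of $w$, and take
$r$ parallel $w$-walks. Then every interval of steps whose label $u$
satisfies $\delta(u)\geq k/s$ contains a step at which at least $r/2$ of
the walks use light edges.
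\end{lemma}

\begin{proof}
If $\mu>T$, all edges are light. Assume $\mu\leq T$. Then $k\geq s^4$ and
$k\mu^2\leq2B/s^2$. Families of walks below are counted with
multiplicity. We use the following covering fact. In a family of $M$
walks, the edges lying on at least $\theta$ members are covered by
$\lceil(M/\theta)\ln(4B)\rceil$ members. Indeed, that many random members
miss any one such edge with probability at most $1/(4B)$, and there are
only $2B$ edges.

\emph{Step 1: plain pieces.}
Call the step intervals $(j\mu,(j+2)\mu]\cap[1,T]$, for $0\leq j<T/\mu$,
\emph{frames}. Each step lies in at most two frames, and every interval
of at most $\mu$ steps lies in one. Apply Lemma~\ref{lem:pieces} to the
$r$ walks in each frame. It discards $\tO(k\mu)=o(r)$ walks per frame.
Let $\mathcal P$ be the family of all plain pieces of the retained
walks. It has $\tO(B/\mu)$ members, each of length at most $2\mu$.

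Let $\pi(e)$ be the number of pieces containing $e$. The original walks
are parallel, so $\pi(e)\leq2T$. For $1\leq\theta\leq2T$, choose a
subfamily $\mathcal P_\theta$ covering all edges with $\pi(e)\geq\theta$.
It can be taken to have $\tO(B/(\mu\theta))$ members and total length
$\tO(B/\theta)$.

\emph{Step 2: covering the heavy edges.}
For $v\in\mathcal V$ and $1\leq j<|v|/\mu$, start a walk at each state in
the image of the first $j\mu$ letters of $v$. Label it by the next $\mu$
letters, or by the rest of $v$ if fewer remain. The rank hypothesis
bounds the number of these walks by $\tO(sB/\mu)$.

If $\load_v(e)>2\mu$, then more than $\mu$ of the steps counted by the
load come after step $\mu$. Each is the first use of $e$ by a different
walk just defined. So $\tO(sB/\mu^2)$ of these walks cover all heavy
edges. Add $\mathcal P_\mu$ to this cover and call the result
$\mathcal G$. It has $\tO(sB/\mu^2)$ members and total length
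$\tO(sB/\mu)$. Let $V$ be its set of states.

\emph{Step 3: few pieces use stray edges.}
For each state entered by $\mathcal G$, choose an incoming edge of
$\mathcal G$ with largest $\pi$, and call it \emph{principal}. Every
other edge of $f$ with head in $V$ is \emph{stray}. We claim that the
number of stray edges with $\theta\leq\pi(e)<2\theta$ is
\[
 \tO\bigl(s^2B/(\mu\theta)+k\bigr).
\]
For $\theta<\mu$, apply Lemma~\ref{lem:collisions} to
$\mathcal G\subseteq\mathcal G\cup\mathcal P_\theta$. For
$\theta\geq\mu$, such a stray edge belongs to $\mathcal G$, so the
principal edge with the same head also has $\pi\geq\theta$. Both edges
belong to $\mathcal P_\theta$. Apply the lemma with
$\mathcal A=\mathcal B=\mathcal P_\theta$, selecting principal edges
wherever possible. This proves the claim. Summing over powers of two and
using \eqref{eq:sizes} gives
\begin{equation}\label{eq:stray}
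 \sum_{e\text{ stray}}\pi(e)=\tO(s^2B/\mu+kT)=\tO(rk/s^2).
\end{equation}

\emph{Step 4: counting subwalks.}
Suppose that at every step of the given interval more than $r/2$ walks
use heavy edges. Since $\delta(u)\geq k/s\geq2$, some $\ell$ satisfies
$n_\ell(u)\geq k\ell/(2s)$. As $n_\ell(u)\leq T$, we have
$\ell\leq2sT/k\leq\mu$.

For each distinct factor of $u$ of length $\ell$, choose an occurrence
in the interval and a frame containing it. At least $r/3$ walks retained
in that frame use a heavy edge at the last step of the occurrence.
Restrict them to the occurrence. Altogether we obtain at least
$\ell rk/(6s)$ walks of length $\ell$ ending in $V$. They are distinct,
because any two have different labels or different end states.

At most $|V|$ of them consist entirely of principal edges, since such a
walk is determined by its end state. Each of the others contains a stray
edge, as one sees by following it backwards from $V$. At most
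$\ell|\mathcal P|$ of them cross a cut between plain pieces. By
Lemma~\ref{lem:shape}, at most $2\ell\sum_{e\text{ stray}}\pi(e)$ lie
inside a piece and contain a stray edge. By \eqref{eq:sizes}
and~\eqref{eq:stray}, the total is $\tO(\ell rk/s^2)$. This is less than
$\ell rk/(6s)$, a contradiction.
\end{proof}

\section{The uniform contraction bound}\label{app:switch}

\subsection{Redirecting light edges}

\begin{lemma}[Stability]\label{lem:stable}
Let $g$ agree with $f$ outside a set $D$ of edges, and put
$W=\sum_{e\in D}\load_v(e)$, with loads computed in $f$. The rank of each
prefix of $v$ is at most $W$ larger in $g$ than in $f$. At most $W$
members of a family of parallel $v$-walks in $f$ use an edge of $D$.
\end{lemma}

\begin{proof}
A walk in $g$ that avoids $D$ is a walk in $f$. Otherwise let it first
meet $D$ at step $t$, on the edge $e$. The walk in $f$ with the same start
also uses $e$ for the first time at step $t$. There are at most $W$ such
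pairs $(t,e)$, and each determines the rest of the walk in $g$. For the
second statement, distinct parallel walks have distinct pairs $(t,e)$.
\end{proof}

\begin{lemma}[Switching]\label{lem:switch}
Fix a word $w=a_1\cdots a_T$ and steps
$1\leq t_1<\dots<t_z<t_{z+1}=T+1$. Let $u_i$ be the word strictly between
steps $t_i$ and $t_{i+1}$, and let $v_i$ be a factor of $u_i$. Fix
positive integers $r,\mu$ and numbers $R_i\geq r$ with
\[
 r\geq200zT,\qquad \sum_{i=1}^z r/R_i\geq2^{16}.
\]
Define light edges using $\mathcal V=\{w,v_1,\dots,v_z\}$. Let
$\mathcal E$ be the event that:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item the prefix of $w$ of length $t_1-1$ has rank at most $2r$;
\item $\rk(v_i)\leq R_i$ for all $i$;
\item there are $r$ parallel $w$-walks such that, at each step $t_i$ with
$i\leq z$, at least $r/2$ of them use light edges.
\end{enumerate}
Then $\Pr[\mathcal E]\leq2^{-H}$, where $H=\lfloor r/(32\mu)\rfloor$.
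\end{lemma}

\begin{proof}
Let $\mathcal E_m$ be the set of maps obtained from some $f\in\mathcal E$
by changing the heads of at most $2m$ edges that are light in $f$. We
show that $|\mathcal E_m|\leq|\mathcal E_{m+1}|/2$ for $m<H$, which
proves the lemma.

\emph{Properties of $g\in\mathcal E_m$ for $m\leq H$.}
For each word in $\mathcal V$, the changed edges have total load at most
$4H\mu\leq r/8$. Let $X_i$ be the image under $g$ of the first $t_i-1$
letters of $w$. Lemma~\ref{lem:stable} gives
\[
 |X_1|\leq4r,\qquad \rk_g(u_i)\leq\rk_g(v_i)\leq2R_i .
\]
It also shows that, for each $i$, at least $3r/8$ of the walks in (c)
avoid the changed edges and use an edge that is light in $f$ at step
$t_i$. Call these walks \emph{available at $i$}. For fixed $i$, write
$e_p=(p,a_{t_i})$.

The word $a_{t_i}u_i$ maps $X_i$ onto $X_{i+1}$. Call $(i,p)$
\emph{colliding} if $p\in X_i$ and another member of $X_i$ has the same
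image. The number of colliding pairs is at most
\begin{equation}\label{eq:colliding}
 2\sum_{i=1}^z(|X_i|-|X_{i+1}|)\leq8r .
\end{equation}

For each $g\in\mathcal E_m$ with $m<H$, fix one choice of $f$ and of the
walks in (c). We define three types of labelled moves into
$\mathcal E_{m+1}$. For each type we bound the number of moves arriving
at any one map. We then show that, for some type, the number of moves
leaving $g$ is at least eight times that bound. Double counting gives
$|\mathcal E_m|\leq\frac38|\mathcal E_{m+1}|$, as required.

\emph{Type 1: redirecting a repeated edge.}
Take a walk available at $i$ that uses $e_p$ at step $t_i$ and also at an
earlier step. The move $(i,p,y)$ changes the head of $e_p$ to an
arbitrary state $y$.

Let $j<t_i$ be the last earlier use of $e_p$, and let $y_0$ be its old
head. The walk from $y_0$ labelled $a_{j+1}\cdots a_{t_i-1}$ avoids $e_p$
and ends at $p$, also in the new map. Hence the new map and $(i,j,y_0)$
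determine $g$ and the move. At most $zTB$ moves of this type arrive at
any map.

If for some $i$ there are at least $r/8$ such walks, then at least
$rB/8\geq8zTB$ moves leave $g$, and we are done. Otherwise, for every $i$
there is a set $P_i\subseteq X_i$ of at least $r/4$ states with the
following property. For $p\in P_i$, the edge $e_p$ is light in $f$, and
some walk $U_p$ in $g$ labelled $a_1\cdots a_{t_i-1}$ ends at $p$ without
using $e_p$.

\emph{Usable pairs.}
Let $W_y$ be the $u_i$-walk from $y$ in $g$, and group the states $y$
into classes by the end state of $W_y$. There are at most $2R_i$ classes.
So the union $Y_i$ of the classes of size at least $B/(4R_i)$ has at
least $B/2$ elements.

Choose $p,p'\in P_i$ and $y\in Y_i$ independently and uniformly, and
choose $y'$ uniformly in the class of $y$. Call $(p,y,p',y')$
\emph{clean} if $p\neq p'$ and none of $U_p,U_{p'},W_y,W_{y'}$ uses
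$e_p$ or $e_{p'}$. The walk $U_p$ avoids $e_p$, and the other three walks
are independent of $p$. The same holds for $p'$. So the probability of
not being clean is at most $(6T+1)/|P_i|\leq1/4$.

Call $(p,y)$ \emph{usable} if at least half of its extensions $(p',y')$
are clean. By Markov's inequality, at least half of the pairs are usable.
There are thus at least $rB/16$ usable pairs for each $i$. For a usable
pair, let $g_1$ be $g$ with the head of $e_p$ changed to $y$. The walks
$U_p$ and $W_y$ are still present in $g_1$.

\emph{Type 2: one change creates a merge.}
If $(i,p)$ is colliding in $g_1$, move to $g_1$ with label $(i,p,y)$. A
colliding pair of $g_1$ and the old head determine $g$ and the move. By
\eqref{eq:colliding}, at most $8rB$ such moves arrive at any map.

\emph{Type 3: two changes create a merge.}
If $(i,p)$ is not colliding in $g_1$, take any clean extension and also
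change the head of $e_{p'}$ to $y'$. Move to the resulting map $g_2$ with
label $(i,p,y,p',y')$. Each such usable pair gives at least $rB/(32R_i)$
moves.

All four walks are present in $g_2$, so $(i,p')$ is colliding in $g_2$.
Given $g_2$, this pair and the old head of $e_{p'}$ determine $y'$ and
$g_1$. In $g_1$, the state $p$ is the unique member of $X_i$ that
$a_{t_i}u_i$ sends to $y'u_i$, because $(i,p)$ is not colliding there. So
$p$ and $y$ are determined as well, and the old head of $e_p$ determines
$g$. At most $8rB^2$ such moves arrive at any map.

\emph{Comparing the counts.}
Let $\alpha_i$ and $\beta_i$ count the usable pairs that lead to types 2
and 3. For each type, divide the number of moves leaving $g$ by the bound
on arriving moves. Since $R_i\geq r$, the two ratios sum to at least
\[
 \sum_i\Bigl(\frac{\alpha_i}{8rB}+\frac{\beta_i}{256R_iB}\Bigr)
 \geq\sum_i\frac{\alpha_i+\beta_i}{256R_iB}
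 \geq\frac1{4096}\sum_i\frac r{R_i}\geq16 .
\]
One of them is therefore at least eight.
\end{proof}

\subsection{Induction on length and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
All words in this proof are nonempty and have length at most
$B^{1/2-\varepsilon}$. Put $s=B^{\varepsilon/3}$,
$\varphi(w)=|w|\,\delta(w)$ and $\lambda_j=2^{19j}$. We prove for each
fixed $j\geq0$ that, whp,
\begin{equation}\label{eq:induction}
 \varphi(w)\leq(s/2)^j\quad\Longrightarrow\quad
 \rk(w)\leq\lambda_jB/|w| .
\end{equation}
Since $\varphi(w)\leq B$, the case $j=\lceil4/\varepsilon\rceil$ is the
theorem. The case $j=0$ concerns single letters and is trivial.

Assume that $f$ satisfies \eqref{eq:induction} for $j$, as well as
Lemmas~\ref{lem:collisions} and~\ref{lem:pieces}. Suppose it fails for
$j+1$, and let $w$ be a shortest counterexample, of length $T$. Define
$k,\mu,r$ by \eqref{eq:params} with $\lambda=\lambda_{j+1}$. Then
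$\rk(w)\geq r$, and $T>\lambda$ because $\rk(w)\leq B$. By minimality,
every proper factor $v$ satisfies $\rk(v)\leq\lambda B/|v|$.

\emph{Choosing blocks.}
Split the last $\lfloor T/2\rfloor$ letters of $w$ from left to right.
Each \emph{full} block is the shortest prefix $v$ of the remainder with
$|v|\geq T/s$ and $\delta(v)\geq k/s$. There may be one final block that
is not full. There are at most $s$ blocks.

Removing the last letter from a full block of length at least two
violates one of the two conditions. Restoring that letter at most
doubles each of the length and $\delta$. So such a block has
$|v|<2T/s$ or $\delta(v)<2k/s$, and the same is true of a block that is
not full. Every block therefore satisfies
\[
 \varphi(v)\leq\max\{1,2\varphi(w)/s\}\leq(s/2)^j .
\]
By induction, $r\leq\rk(w)\leq\rk(v)\leq\lambda_jB/|v|$. In particular,
$|v|\leq2^{-19}T$.

Omit the first block. Of the remaining blocks, either those in even
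positions or those in odd positions have total length at least $T/8$.
Call them $v_1,\dots,v_z$, making the choice depend only on $w$. Put
$R_i=\lambda_jB/|v_i|$. Then $R_i\geq\rk(v_i)\geq r$, and
\[
 \sum_i\frac r{R_i}\geq
 \frac{\lambda_{j+1}B}{T}\cdot\frac{T/8}{\lambda_jB}=2^{16}.
\]

\emph{Choosing steps.}
Take $r$ parallel $w$-walks, and let $\mathcal V=\{w,v_1,\dots,v_z\}$.
Each $v_i$ is immediately preceded by a full block. By
Lemma~\ref{lem:light}, that block contains a step $t_i$ at which at least
$r/2$ of the walks use light edges. The block $v_i$ lies strictly between
$t_i$ and $t_{i+1}$, where $t_{z+1}=T+1$. The prefix before step $t_1$ is
a proper factor of length at least $T/2$, so its rank is at most $2r$.
Finally, $r\geq s^6T\geq200zT$. Thus $f$ belongs to the event
$\mathcal E$ of Lemma~\ref{lem:switch}.

\emph{The union bound.}
This event is determined by $w$ and the steps $t_i$, and for each $w$
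there are at most $B^s$ choices of steps. By \eqref{eq:sizes},
$r/(32\mu)\geq ks^2/64$. Lemmas~\ref{lem:count} and~\ref{lem:switch}
bound the probability that any of these events occurs by
\[
 \sum_{k\geq1}2^{O(k\log^2B)}\,B^s\,2^{1-ks^2/64}=o(1).
\]
This proves \eqref{eq:induction} for $j+1$.
\end{proof}

\end{document}
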